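\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Tail Latency Bound for Erasure-coded Storage under Probabilistic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A read from an erasure-coded storage system finishes only when its slowest chunk does, which makes the tail of its latency hard to control. Aggarwal, Al-Abbasi, Fan, and Lan bounded this tail under probabilistic scheduling by means of the Pollaczek--Khinchine formula. We give a short, self-contained proof of their bound under the same assumptions: Poisson requests, first-come first-served nodes in steady state, and i.i.d.\ service times at each node with an exponential moment that satisfies their drift condition. We observe that the queueing factor in the bound is at least one and can be deleted. What remains follows from the classical exponential bound on the workload. We prove that bound by applying the workload recursion once, at a threshold where it would fail by the largest amount. The argument needs no queueing formula, martingale, or induction.
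\end{abstract}

\section{Introduction}

Large storage systems use erasure codes to survive failures at a lower cost than replication. With an $(n,k)$ maximum distance separable (MDS) code, a file is held as $n$ chunks on different nodes, and any $k$ of them recover it. The price is paid in latency. A read must wait for $k$ queues, and these queues are dependent because they are fed by the same requests.

Probabilistic scheduling, introduced by Xiang, Lan, Aggarwal, and Chen \cite{Xiang}, sends each read to a random set of $k$ nodes. Aggarwal, Al-Abbasi, Fan, and Lan \cite[Theorem 1]{AAFL} bounded the resulting latency tail in closed form, for heterogeneous files and general service time distributions with a suitable exponential moment; see also \cite[Sec.~4.3]{AL}. Their proof combines a union bound, Markov's inequality, and the Pollaczek--Khinchine transform of the M/G/1 sojourn time. All of the queueing analysis lies in that transform, which is quoted and then evaluated at a negative argument.

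A second line of work bounds tails without computing a transform. The basic estimate is Lundberg's inequality in risk theory, known for queues as Kingman's bound. Kingman proved it by a {\em martingale argument} \cite{K64} and later by {\em induction} over customers \cite{K70}. Rizk, Poloczek, and Ciucu \cite{RPC} combined the martingale argument with a union bound for fork-join systems. Fidler and Jiang \cite{FJ} and KhudaBukhsh {\em et al.} \cite{KRFK} did so for heterogeneous servers. These papers are the closest to ours, and \cite[Theorem 1]{FJ} has the same form as the first bound below, for jobs that visit every server. More recently, Fan {\em et al.} \cite{Fan} refined tail bounds by iterating supersolutions of the workload equation.

In this paper, we show that the theorem of \cite{AAFL} is a consequence of the Lundberg--Kingman estimate, and we prove both in a single short argument. The estimate itself is classical, as is the comparison with an exponential function that underlies it \cite{K70}. We carry out the comparison by a maximum principle, a standard device from potential theory, so that one step of the recursion is enough. The contributions are as follows.

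\begin{itemize}
\item We prove \cite[Theorem 1]{AAFL} in full, under its original hypotheses, directly from the workload recursion. No bound or formula from queueing theory is quoted.

\item Under the same hypotheses, we show that the Pollaczek--Khinchine factor in that theorem can be replaced by $1$. For exponential service times, this removes a factor that grows linearly with the latency threshold.
\end{itemize}

Section II describes the model. Section III proves the bound, compares the proof with earlier ones, and treats shifted exponential service times. Section IV records the resulting optimization objective, and Section V concludes.

\section{System Model}

We use the model of \cite{AAFL}. There are $m$ nodes and $r$ files. File $i$ is stored with an $(n_i,k_i)$ MDS code on a set $S_i$ of $n_i$ nodes, and its requests form a Poisson process of rate $\lambda_i>0$, independently of the other files. Each request for file $i$ independently selects a random set of $k_i$ nodes in $S_i$, which contains node $j$ with probability $\pi_{ij}$. It places one chunk request at each selected node and is complete when all of them have been served.

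Nodes serve in order of arrival. The service times at node $j$ are i.i.d.\ copies of a random variable $X_j\ge0$, independent of the arrivals and the selections. We write
\[
M_j(t)=\E[e^{tX_j}],\quad \Lambda_j=\sum_i\lambda_i\pi_{ij},\quad \rho_j=\Lambda_j\E[X_j].
\]

Taken together, the requests form a Poisson process of rate $\lambda=\sum_i\lambda_i$ with i.i.d.\ file labels. We observe every node at every request, using the familiar convention that a node which is not selected receives zero work. A request is described by three independent items:
\begin{itemize}
\item its file $I$ and selected set $A$, where $\Pr(I=i)=\lambda_i/\lambda$ and $\Pr(j\in A\mid I=i)=\pi_{ij}$, so that $\Pr(j\in A)=\Lambda_j/\lambda$;
\item its service times $(X_1,\dots,X_m)$, of which only those indexed by $A$ are used;
\item the time $T$ until the next request, which is exponential with rate $\lambda$.
\end{itemize}

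Let $W_j$ be the unfinished work that the request finds at node $j$. The vector $(W_j)$ is determined by the past, so it is independent of these three items. Work drains at unit speed, so the next request finds
\begin{equation}
W_j'=\max(W_j+Z_j,0),\qquad Z_j=X_j\mathbf{1}_{\{j\in A\}}-T. \label{rec}
\end{equation}
This is Lindley's recursion \cite{Lindley}. As in \cite{AAFL}, latency refers to the {\em steady state}, in which the $W_j$ are finite and $(W_j')$ has the same distribution as $(W_j)$.\footnote{The proof applies to any steady state. One exists whenever all $\rho_j<1$, which the hypotheses of Theorem~\ref{main} imply by \eqref{factor}. Indeed, then $\E[Z_j]=(\rho_j-1)/\lambda<0$. Following Loynes \cite{Loynes}, let $W_j$ be the supremum over $n\ge0$ of the sum of the increments $Z_j$ of the $n$ preceding requests. It is finite by the strong law of large numbers, and it satisfies \eqref{rec}.} The latency $L_i$ of file $i$ has the distribution of
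\[
\max_{j\in A}\,(W_j+X_j)\quad\text{given } I=i.
\]

\begin{table}[ht]
\centering
\caption{Notation}
\begin{tabular}{cl}
\hline\hline
Symbol & Meaning\\ \hline
$\lambda_i,\ \lambda$ & Request rate of file $i$, and of all files\\
$\pi_{ij}$ & Probability that a file-$i$ request selects node $j$\\
$\Lambda_j,\ \rho_j$ & Chunk request rate and load at node $j$\\
$X_j,\ M_j$ & Service time and its moment generating function\\
$W_j$ & Work that a request finds at node $j$\\
$Z_j$ & Work brought to node $j$, less the time to the next request\\
$L_i$ & Steady-state latency of file $i$\\ \hline\hline
\end{tabular}
\end{table}

\section{Bounds on Tail Latency}

In the following theorem, the bound of $\Pr(L_i\ge x)$ by \eqref{source} is \cite[Theorem 1]{AAFL}.

\begin{theorem}\label{main}
Consider the system of Section II in steady state. For each node $j$, let $t_j>0$ satisfy $M_j(t_j)<\infty$ and $\Lambda_j(M_j(t_j)-1)<t_j$. Then, for every file $i$ and every real $x$,
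\begin{align}
\Pr(L_i\ge x)&\le\sum_j\pi_{ij}M_j(t_j)e^{-t_jx} \label{simple}\\
&\le\sum_j\frac{\pi_{ij}}{e^{t_jx}}\,
\frac{(1-\rho_j)t_jM_j(t_j)}{t_j-\Lambda_j(M_j(t_j)-1)}. \label{source}
\end{align}
\end{theorem}

\begin{proof}
Fix a node and omit its index. By \eqref{rec} and the hypothesis on $t$,
\begin{equation}
\E[e^{tZ}]=\Big(1+\frac{\Lambda}{\lambda}(M(t)-1)\Big)\frac{\lambda}{\lambda+t}<1. \label{drift}
\end{equation}
We claim that $\psi(y)=\Pr(W\ge y)$ satisfies
\begin{equation}
\psi(y)\le e^{-ty}\quad\text{for all real } y. \label{tail}
\end{equation}
The excess $\psi(y)-e^{-ty}$ is at most $0$ for $y\le0$ and tends to $0$ as $y\to\infty$. It is upper semicontinuous, since $\psi$ is nonincreasing and left-continuous. So if \eqref{tail} fails, the excess attains its maximum $D$ over $\mathbb{R}$ at some $y>0$. At this point,
\begin{align*}
D+e^{-ty}=\psi(y)&\stackrel{\text{(a)}}{=}\E[\psi(y-Z)]\\
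&\stackrel{\text{(b)}}{\le}D+e^{-ty}\,\E[e^{tZ}],
\end{align*}
which contradicts \eqref{drift}. Here (a) holds because $W'$ is distributed as $W$, the event $W'\ge y$ equals $W\ge y-Z$ for $y>0$, and $Z$ is independent of $W$. Step (b) is the maximality of $D$.

We now restore the indices. The pair $(I,A)$ and the variables $W_j$ and $X_j$ are independent, so the union bound and \eqref{tail} give
\begin{align*}
\Pr(L_i\ge x)&\le\sum_j\pi_{ij}\Pr(W_j\ge x-X_j)\\
&\le\sum_j\pi_{ij}\,\E[e^{-t_j(x-X_j)}],
\end{align*}
which is \eqref{simple}. Finally, $e^u\ge1+u$ gives $M_j(t_j)-1\ge t_j\E[X_j]$, and therefore
\begin{equation}
0<t_j-\Lambda_j(M_j(t_j)-1)\le(1-\rho_j)t_j. \label{factor}
\end{equation}
Thus each term of \eqref{simple} is at most the corresponding term of \eqref{source}.
\end{proof}

\begin{remark}
The proof can be compared with the three earlier methods.
\begin{itemize}
\item The {\em transform method} of \cite{AAFL}, written out in full, must identify each node as an M/G/1 queue, derive the Pollaczek--Khinchine formula with its constant $1-\rho_j$, and extend that formula to negative arguments. The last step requires showing that the sojourn time has a finite exponential moment. None of these steps occurs above. No moment of $W$ is needed, because the excess is at most $1$, and $1-\rho_j$ enters only through \eqref{factor}. That inequality is also used in \cite{AAFL}, in a convexity proof.

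\item The {\em martingale method} \cite{K64,RPC,FJ,KRFK} writes the workload as the maximum of a time-reversed random walk, constructs an exponential martingale, and applies Doob's inequality. The proof above involves only one request.

\item {\em Kingman's induction} \cite{K70} uses the same averaging as (a) and (b). It starts from an empty queue, repeats the averaging for every customer, and then identifies the steady state as a limit. Choosing the worst threshold replaces both the iteration and the limit. This saving is smaller than the other two. It uses the strict inequality assumed in Theorem~\ref{main}, and it does not give the transient bounds that the induction provides.
\end{itemize}
\end{remark}

We next specialize to the shifted exponential model used in \cite{AAFL}. Here $X_j-\beta_j$ is exponential with rate $\alpha_j$, where $\beta_j\ge0$, and $M_j(t)=\alpha_je^{\beta_jt}/(\alpha_j-t)$ for $t<\alpha_j$.

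\begin{corollary}\label{shift}
For shifted exponential service times, the steady-state bounds \eqref{simple} and \eqref{source} hold whenever each $t_j>0$ satisfies
\[
t_j(t_j-\alpha_j+\Lambda_j)+\Lambda_j\alpha_j(e^{\beta_jt_j}-1)<0.
\]
\end{corollary}

\begin{proof}
The second summand is nonnegative, so $t_j<\alpha_j$ and $M_j(t_j)<\infty$. Dividing the inequality by $\alpha_j-t_j$ gives $\Lambda_j(M_j(t_j)-1)-t_j<0$.
\end{proof}

\begin{corollary}\label{expo}
Suppose that the service times are exponential and that $0<\Lambda_j<\alpha_j$ for all $j$. Put $\gamma_j=\alpha_j-\Lambda_j$. Then, in steady state, \eqref{simple} and \eqref{source} hold for $0<t_j<\gamma_j$, and
\begin{equation}
\Pr(L_i\ge x)\le\sum_j\frac{\pi_{ij}}{\rho_j}\,e^{-\gamma_jx}. \label{mm1}
\end{equation}
\end{corollary}

\begin{proof}
Take $\beta_j=0$ in Corollary~\ref{shift}. Then let $t_j\uparrow\gamma_j$ in \eqref{simple}, and note that $M_j(\gamma_j)=1/\rho_j$.
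\end{proof}

In the setting of Corollary~\ref{expo}, the $j$th term of \eqref{source} equals $\pi_{ij}\gamma_je^{-t_jx}/(\gamma_j-t_j)$. For $x>1/\gamma_j$, it is smallest at $t_j=\gamma_j-1/x$, where its value is $\pi_{ij}\,e\gamma_jx\,e^{-\gamma_jx}$. Thus \eqref{mm1} replaces the growing factor $e\gamma_jx$ by the constant $1/\rho_j$.

\section{Optimizing Weighted Latency Tail Probability}

The bound \eqref{source} is used in \cite{AAFL} as an objective for choosing $\boldsymbol{\pi}=(\pi_{ij})$ and $\mathbf{t}=(t_j)$, with file weights $\omega_i=\lambda_i/\lambda$. The bound \eqref{simple} can serve the same purpose.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main},
\begin{equation}
\sum_i\omega_i\Pr(L_i\ge x)\le\frac{1}{\lambda}\sum_j\Lambda_j\,\E[e^{t_j(X_j-x)}]. \label{obj}
\end{equation}
The right side is linear in $\boldsymbol{\pi}$ for fixed $\mathbf{t}$, and convex in $\mathbf{t}$ for fixed $\boldsymbol{\pi}$.
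\end{corollary}

\begin{proof}
Multiply \eqref{simple} by $\omega_i$ and sum over $i$. Each $\Lambda_j$ is linear in $\boldsymbol{\pi}$, and $t\mapsto e^{tu}$ is convex for every real $u$.
\end{proof}

By Theorem~\ref{main}, this objective never exceeds the one obtained from \eqref{source}. Its convexity in $\mathbf{t}$ holds for any service time distribution with the required exponential moment.

\section{Conclusions}

For Poisson requests and first-come first-served nodes in steady state, the tail latency bound of \cite{AAFL} follows from one step of the workload recursion, a union bound, and the inequality $e^u\ge1+u$. The condition $\Lambda_j(M_j(t_j)-1)<t_j$ says exactly that this step has $\E[e^{t_jZ_j}]<1$. Under that condition, the Pollaczek--Khinchine factor can be omitted from both the proof and the bound.

\begin{thebibliography}{11}

\bibitem{Xiang}
Y.~Xiang, T.~Lan, V.~Aggarwal, and Y.-F.~R. Chen, ``Joint latency and cost optimization for erasure-coded data center storage,'' arXiv:1404.4975, 2014.

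\bibitem{AAFL}
V.~Aggarwal, A.~O. Al-Abbasi, J.~Fan, and T.~Lan, ``Taming tail latency for erasure-coded, distributed storage systems,'' arXiv:1703.08337, 2017.

\bibitem{AL}
V.~Aggarwal and T.~Lan, ``Modeling and optimization of latency in erasure-coded storage systems,'' arXiv:2005.10855, 2020.

\bibitem{K64}
J.~F.~C. Kingman, ``A martingale inequality in the theory of queues,'' {\em Proc. Cambridge Philos. Soc.}, vol.~60, pp.~359--361, 1964.

\bibitem{K70}
J.~F.~C. Kingman, ``Inequalities in the theory of queues,'' {\em J. Roy. Statist. Soc. Ser. B}, vol.~32, pp.~102--110, 1970.

\bibitem{RPC}
A.~Rizk, F.~Poloczek, and F.~Ciucu, ``Stochastic bounds in fork-join queueing systems under full and partial mapping,'' {\em Queueing Systems}, vol.~83, pp.~261--291, 2016.

\bibitem{FJ}
M.~Fidler and Y.~Jiang, ``Non-asymptotic delay bounds for $(k,l)$ fork-join systems and multi-stage fork-join networks,'' arXiv:1512.08354, 2015.

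\bibitem{KRFK}
W.~R. KhudaBukhsh, A.~Rizk, A.~Fr\"ommgen, and H.~Koeppl, ``Optimizing stochastic scheduling in fork-join queueing models: Bounds and applications,'' arXiv:1612.05486, 2016.

\bibitem{Fan}
W.~Fan {\em et al.}, ``Monotone refinement of stochastic packet-delay tail bounds via exact queue dynamics,'' arXiv:2611.40841, 2026.

\bibitem{Lindley}
D.~V. Lindley, ``The theory of queues with a single server,'' {\em Proc. Cambridge Philos. Soc.}, vol.~48, pp.~277--289, 1952.

\bibitem{Loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' {\em Proc. Cambridge Philos. Soc.}, vol.~58, pp.~497--520, 1962.

\end{thebibliography}

\end{document}
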